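# BOUNDED DESCENT SEQUENCES OF TIME-DEPENDENT DEFINABLE FUNCTIONS HAVE FINITE LENGTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_t$, $t\ge 0$, be proper lower semicontinuous functions on a compact set $B\subset\mathbb R^d$, and let $B$ and $(t,x)\mapsto f_t(x)$ be definable in an o-minimal structure, for instance semialgebraic. We prove that a sequence in $B$ whose $n$th step satisfies a proximal descent inequality for $f_n$ has finite length, with a bound independent of the sequence. No convexity is needed. If $f$ is $C^1$ and definable, bounded solutions of $x'=-\nabla f_t(x)$ have finite length too. This extends the Łojasiewicz–Kurdyka convergence theorem to functions that change with time. We apply it in $\mathbb R^d$ to an explicit algorithm for the possibly nonconvex problem

$$\min_{x\in F(T)}\ \frac{\mu}{2}\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),$$

where $T$ is strictly pseudocontractive, $I-T$ is the gradient of a definable function, and $h$ is definable with locally Lipschitz gradient. Bounded iterates converge to a stationary point if the control sequence is definable, vanishing and not summable, and also square summable when $\mu>0$. An example shows that monotonicity and the classical control conditions cannot replace definability of the control sequence.

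*2020 Mathematics Subject Classification.* Primary 90C26; Secondary 03C64, 34D05, 47J25, 65K10.

*Key words and phrases.* Nonautonomous gradient system, o-minimal structure, finite length, strictly pseudocontractive mapping, viscosity method, control condition.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T:H\to H$ be $k$-strictly pseudocontractive, which means that $0\le k<1$ and

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H.$$

Write $F(T)$ for its fixed point set, and put $S=\lambda I+(1-\lambda)T$ with $k\le\lambda<1$. For a bounded self-adjoint operator $A$, a number $\mu\ge0$, a point $u$ and a differentiable function $h$, consider

$$\min_{x\in F(T)}\phi(x),\qquad \phi(x)=\frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x).\tag{1.1}$$

Continuing the line of work in [18, 19, 20], Jung [13] studied the algorithm

$$x_{n+1}=\alpha_n(u+\nabla h(x_n))+(I-\alpha_n(I+\mu A))Sx_n.\tag{1.2}$$

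The usual conditions on $\{\alpha_n\}\subset(0,1)$ are

$$\text{(C1)}\ \ \alpha_n\to0,\qquad\text{(C2)}\ \ \sum_n\alpha_n=\infty,\qquad\text{(C3)}\ \ \sum_n|\alpha_{n+1}-\alpha_n|<\infty.$$

He obtained strong convergence from (C1), (C2) and weak asymptotic regularity, the last of which follows when (C3) is added. His assumptions on $A$ and $h$ make $\phi$ strongly convex, so there is a unique solution with which the iterates can be compared. Without strong convexity, this comparison is no longer available.

The fact that $h$ is a potential suggests another approach. If also $I-T=\nabla g$ and $\mu=0$, then (1.2) reads

$$x_{n+1}=x_n-\nabla f_n(x_n),\qquad f_n=(1-\alpha_n)(1-\lambda)g+\alpha_n\phi .$$

Thus one must decide whether a descent method converges when the function being decreased changes at every step. The same question arises for Tikhonov regularization, penalty methods and smoothing methods.

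For a fixed function the answer is well known. Łojasiewicz [17] proved that bounded gradient trajectories of analytic functions have finite length. Kurdyka [14] extended this to functions definable in an o-minimal structure, and D'Acunto and Kurdyka [7] obtained uniform bounds. Versions for algorithms are in [1, 4, 12], and [6] treats vanishing steps for a fixed nonsmooth function. Rapidly decaying perturbations can be allowed [10, 11], but (C2) is designed to make the term $\alpha_n\nabla\phi$ nonsummable. Slowly vanishing terms have been studied under convexity assumptions [3, 5]. Daniilidis and Drusvyatskiy [8] proved finite length for bounded orbits of definable sweeping processes, where a set moves with time.

In this paper we show that definability in $(t,x)$ is enough. Our main result, Theorem 3.4, concerns proper lower semicontinuous definable functions $f_t$ on a compact definable set $B\subset\mathbb R^d$. It states that, for fixed $a,b>0$, all sequences in $B$ satisfying

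$$f_n(x_{n+1})+a\|x_{n+1}-x_n\|^2\le\min_{z\in B}\{f_n(z)+b\|z-x_n\|^2\}$$

have uniformly bounded length. The functions need not converge as $t\to\infty$, and the structure need not be polynomially bounded. The result covers gradient, proximal point and forward–backward methods under the usual step restrictions. Theorem 3.2 is its analogue for $C^1$ gradient flows. Theorem 3.7 applies it to (1.2), and Example 3.8 shows that (C1)–(C3) alone do not suffice there.

The proof starts from the talweg method of [7, 14], which selects on each level set a point where the gradient is smallest. We instead select, for each time and level, a point where $\partial_tf-\frac12\|\nabla f\|^2$ is nearly largest. The selected points form a surface rather than a curve, and Green's formula bounds the length of a trajectory by areas of definable surfaces. To pass to sequences we adapt De Giorgi's variational interpolation (see [2]).

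For autonomous gradient fields, finer asymptotic properties are established in [15] and in the recent preprints [9, 22, 23]. A time-dependent field can be imitated by an autonomous one inside a thin horn, so the convergence of exact flows in Theorem 3.2 may also be obtainable from the non-oscillation results [22, 23]. We do not use these works. To our knowledge, the uniform length bounds and the theorem for algorithms are new.

## 2. Preliminaries and lemmas

An *o-minimal structure* on the real field is a collection of subsets of the spaces $\mathbb R^m$, called *definable*, with three properties. It contains the semialgebraic sets. It is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ are finite unions of points and intervals.

A map is definable if its graph is, and an extended real valued function is definable if its epigraph is. Sets or maps indexed by $\pi\in\mathbb R^j$ form a *definable family* if they are jointly definable in $\pi$ and the other variables. The semialgebraic sets form such a structure. A larger one contains $\exp$, $\log$, all real powers and all restricted analytic functions.

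We use the following standard facts.

**Lemma 2.1** ([24, 25]).

(i) *From a definable family of nonempty sets one can choose points definably.*

(ii) *Given finitely many definable subsets of $\mathbb R^m$ and definable maps on them, there is a finite decomposition of $\mathbb R^m$ into definable $C^2$ cells such that each given set is a union of cells and each given map is $C^2$ on the cells of its domain. If the data form a definable family, the cells can be taken from finitely many definable families.*

(iii) *A discrete definable set is finite. The finite members of a definable family of sets have bounded cardinality.*

(iv) *A definable function on an interval is piecewise $C^1$ and monotone. In particular, a continuous definable function on a compact interval is absolutely continuous.*

(v) *A definable set $Z\subset\mathbb R\times\mathbb R^m$ with empty interior has measure zero, and its fiber $Z_t$ has empty interior for all but finitely many $t$.*

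In the $(t,s)$-plane, a cell is a point, a vertical interval, the graph of a $C^2$ function over an open interval, or an open band

$$\{(t,s):t_1<t<t_2,\ \theta_1(t)<s<\theta_2(t)\},\tag{2.1}$$

where each $\theta_i$ is $C^2$ or identically infinite.

**Lemma 2.2.** *Let $\Gamma_\pi:V_\pi\to[-R,R]^j$ be a definable family of $C^1$ maps on open sets $V_\pi\subset\mathbb R^j$. Then $\sup_\pi\int_{V_\pi}|\det D\Gamma_\pi|<\infty$.*

*Proof.* The preimages of a given point at which the determinant is nonzero form a discrete definable set. By Lemma 2.1 (iii), their number is at most some $N$ independent of the point and of $\pi$. The area formula bounds the integral by $N(2R)^j$. □

Fix a nondecreasing semialgebraic $C^2$ function $\zeta:\mathbb R\to[0,1]$ which is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

**Lemma 2.3.** *Let $V$ be a union of open cells of a $C^2$ cell decomposition of $\mathbb R^2$. There are $C^1$ functions $\chi_\nu:\mathbb R^2\to[0,1]$ with compact support in $V$ which increase to the indicator function of $V$ as $\nu\to\infty$. They depend definably on $\nu$ and on any parameters of the cells.*

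*Proof.* On the cell (2.1) take

$$\zeta(\nu-t^2-s^2)\,\zeta(\nu(t-t_1))\,\zeta(\nu(t_2-t))\,\zeta(\nu(s-\theta_1(t)))\,\zeta(\nu(\theta_2(t)-s)),$$

omitting factors that involve an infinite endpoint. Extend by zero and sum over the cells. □

**Lemma 2.4** ([21]). *If $T$ is $k$-strictly pseudocontractive and $k\le\lambda<1$, then $S=\lambda I+(1-\lambda)T$ is nonexpansive and $F(S)=F(T)$.*

Finally, a function $r$ on a compact interval is *piecewise absolutely continuous* if finitely many points divide the interval into open pieces on which $r$ is absolutely continuous. We write $J(r)$ for the sum of its upward jumps $\max\{r(t+)-r(t-),0\}$ at the interior division points.

## 3. Main results

The following conventions hold in this section:

- one o-minimal structure is fixed, and definability refers to it;
- all spaces are Euclidean;
- $f_t=f(t,\cdot)$, and $\nabla$ is the gradient in the variables other than $t$;
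- for a sequence $\{x_n\}$ we put $\delta_n=\|x_{n+1}-x_n\|$.

We begin with an estimate for a scalar differential inequality. The point $w$ in its statement is not required to depend continuously on $t$.

**Proposition 3.1.** *Let $U\subset\mathbb R\times[-R,R]^m$ be a definable open subset of $\mathbb R^{1+m}$, let $G:U\to\mathbb R$ be definable and $C^1$, and let $c>0$. There is a constant $K$ with the following property.*

*Let $\mathcal I$ be a compact interval, let $r:\mathcal I\to\mathbb R$ be piecewise absolutely continuous, and let $0\le P\in L^2(\mathcal I)$. Suppose that for almost every $t\in\mathcal I$ there is $w$ with $(t,w)\in U$ and*

$$G(t,w)=r(t),\qquad\|\nabla G(t,w)\|\le P(t),\qquad r'(t)\le\partial_tG(t,w)-cP(t)^2.\tag{3.1}$$

*Then*

$$\int_{\mathcal I}P\,dt\le K+2\sqrt{|\mathcal I|\,J(r)/c}.\tag{3.2}$$

*If $U$ and $G$ range over a definable family, with $R$ and $c$ fixed, one constant $K$ serves for the whole family.*

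*Proof.* Replacing $G,r,P$ by $cG,cr,cP$, we may assume $c=1$. We divide the proof into four steps.

**Step 1.** We select a point on each level set. On $D=\{(t,G(t,w)):(t,w)\in U\}$ define

$$M(t,s)=\sup\Big\{\partial_tG(t,w)-\tfrac12\|\nabla G(t,w)\|^2:(t,w)\in U,\ G(t,w)=s\Big\}\in(-\infty,\infty].$$

By (3.1), for almost every $t$ we have $(t,r(t))\in D$ and

$$r'(t)+\tfrac12P(t)^2\le M(t,r(t)).\tag{3.3}$$

Let $\eta,\Lambda>0$. Lemma 2.1 (i) gives a map $X:D\to[-R,R]^m$, definable jointly with $\eta$ and $\Lambda$, such that $(t,X(t,s))\in U$,

$$G(t,X(t,s))=s,\tag{3.4}$$

and the functions $q=\partial_tG(t,X)$ and $\xi=\nabla G(t,X)$ satisfy

$$q-\tfrac12\|\xi\|^2\ge\min\{M,\Lambda\}-\tfrac12\eta^2 .$$

Put

$$p=(\|\xi\|^2+\eta^2)^{1/2},\qquad \ell=-\xi/p,\qquad e(t)=\max\{r'(t)+\tfrac12P(t)^2-\Lambda,\,0\}.$$

Then $p\ge\eta$ and $\|\ell\|\le1$. Evaluating $q$ and $p$ at $(t,r(t))$ and using (3.3), we find

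$$q-r'\ge\tfrac12P^2+\tfrac12p^2-\eta^2-e\ge pP-\eta^2-e.$$

Hence, almost everywhere,

$$P\le\frac{q-r'}{p}+\eta+\frac e\eta.\tag{3.5}$$

By Lemma 2.1 (ii), decompose $D$ into cells on which $X$, $q$ and $\xi$ are $C^2$. The constants $K_1,K_2,K_3$ below come from Lemma 2.2 applied to definable families. They are therefore independent of $\eta$, $\Lambda$, the cutoff parameter $\nu$, and any parameter on which $U$ and $G$ depend.

**Step 2.** We treat the open cells. Let $V$ be their union and let $\chi=\chi_\nu$ be given by Lemma 2.3. Differentiating (3.4) on $V$ gives $q+\langle\xi,X_t\rangle=0$ and $\langle\xi,X_s\rangle=1$, where subscripts denote partial derivatives. Thus

$$\omega:=\frac{\chi q}{p}=\langle\chi\ell,X_t\rangle,\qquad\rho:=\frac\chi p=-\langle\chi\ell,X_s\rangle.$$

Extended by zero, these are compactly supported $C^1$ functions on $\mathbb R^2$. Define

$$\Psi(t,s)=\int_{-\infty}^s\rho(t,\sigma)\,d\sigma .$$

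We have $0\le\rho\le\|X_s\|$ on $V$. Lemma 2.2, applied to the coordinates $X^i(t,\cdot)$ with $t$ as an additional parameter, gives

$$0\le\Psi\le K_1,\qquad 0\le\Psi_s\le1/\eta.\tag{3.6}$$

The mixed second derivatives of $X$ cancel in the sum $\omega_s+\rho_t$, so on $V$

$$\omega_s+\rho_t=\sum_{i=1}^m\big[(\chi\ell^i)_s\,X^i_t-(\chi\ell^i)_t\,X^i_s\big].$$

The $i$th term is the Jacobian determinant of $(X^i,\chi\ell^i):V\to[-R,R]\times[-1,1]$. By Lemma 2.2,

$$\iint_{\mathbb R^2}|\omega_s+\rho_t|\,ds\,dt\le K_2 .$$

Since $(\omega+\Psi_t)(t,s)=\int_{-\infty}^s(\omega_s+\rho_t)(t,\sigma)\,d\sigma$, it follows that

$$\int_{\mathcal I}|\omega+\Psi_t|(t,r(t))\,dt\le K_2.\tag{3.7}$$

Along the graph of $r$ we have, almost everywhere,

$$\chi\,\frac{q-r'}p=\omega-\rho r'=(\omega+\Psi_t)-\frac d{dt}\Psi(t,r(t)).$$

By (3.6), the function $\Psi(t,r(t))$ takes values in $[0,K_1]$ and its upward jumps total at most $J(r)/\eta$. Together with (3.7), this yields

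$$\int_{\mathcal I}\chi\,\frac{q-r'}p\,dt\le K_1+K_2+\frac{J(r)}\eta .$$

Multiply (3.5) by $\chi(t,r(t))$, integrate, and let $\nu\to\infty$. For $\mathcal I_0=\{t\in\mathcal I:(t,r(t))\in V\}$, monotone convergence gives

$$\int_{\mathcal I_0}P\,dt\le K_1+K_2+\frac{J(r)}\eta+\int_{\mathcal I_0}\Big(\eta+\frac e\eta\Big)dt.\tag{3.8}$$

**Step 3.** We treat the other cells. Points and vertical intervals involve only finitely many values of $t$. Consider a cell which is the graph of a function $\theta$, and put $Y(t)=X(t,\theta(t))$. By (3.4), $\theta'=q+\langle\xi,Y'\rangle$, so

$$\frac{q-\theta'}p=\langle\ell,Y'\rangle\le\|Y'\|.$$

At almost every point of the set where $r=\theta$ we have $r'=\theta'$. On that set, (3.5) gives $P\le\|Y'\|+\eta+e/\eta$. By Lemma 2.2 and the bound on the number of cells, the integrals $\int\|Y'\|\,dt$ over all graph cells total at most $K_3$.

**Step 4.** Adding these estimates to (3.8), we obtain

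$$\int_{\mathcal I}P\,dt\le K_1+K_2+K_3+\eta|\mathcal I|+\frac1\eta\Big(J(r)+\int_{\mathcal I}e\,dt\Big).$$

Since $r'+\frac12P^2$ is integrable, $\int_{\mathcal I}e\,dt\to0$ as $\Lambda\to\infty$. Taking the infimum over $\eta>0$ now proves (3.2). □

The theorem for flows follows at once.

**Theorem 3.2.** *Let $f$ be a definable $C^1$ function on a definable open set $U\subset\mathbb R\times\mathbb R^d$, and let $R,c>0$. There is $K$ such that every locally absolutely continuous curve $x$, defined on an interval and satisfying $(t,x(t))\in U$, $\|x(t)\|\le R$ and*

$$\langle\nabla f_t(x),x'\rangle\le-c\max\{\|\nabla f_t(x)\|,\|x'\|\}^2\quad\text{a.e.},\tag{3.9}$$

*has length at most $K$. For fixed $R$ and $c$, the constant is uniform over definable families. In particular, every bounded solution of $x'=-\nabla f_t(x)$ on $[t_0,\infty)$ has finite length and converges.*

*Proof.* Restrict $f$ to the part of $U$ where $\|x\|<R+1$. On a compact time interval put $r(t)=f_t(x(t))$ and $P=\max\{\|\nabla f_t(x)\|,\|x'\|\}$. Then $r$ is absolutely continuous. By (3.9), $P\le\|\nabla f_t(x)\|/c$, so $P$ is essentially bounded, and (3.1) holds with $w=x(t)$. Apply Proposition 3.1 with $J(r)=0$. □

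**Corollary 3.3.** *For all $d$ and $N$ there is $K(d,N)$ with the following property. If $f(t,x)$ is a polynomial of degree at most $N$ on $\mathbb R\times\mathbb R^d$, then every solution of $x'=-\nabla f_t(x)$ contained in a ball of radius $R$ has length at most $K(d,N)R$.*

*Proof.* These polynomials form a semialgebraic family. Translate the ball to the origin and replace $f$ by $R^{-2}f(t,Rx)$. □

We now prove the main result. It allows nonsmooth functions, moving constraints and inexact steps.

**Theorem 3.4.** *Let $B\subset\mathbb R^d$ be compact and definable. Let $f:[0,\infty)\times B\to(-\infty,\infty]$ be definable, with each $f_t$ lower semicontinuous and not identically $\infty$. Let $a,b>0$, and let $\varepsilon:[0,\infty)\to[0,\infty)$ be definable with $\sum_n\varepsilon(n)<\infty$.*

*There is $K$ such that every sequence $\{x_n\}_{n\ge n_0}$ in $B$ satisfying*

$$f_n(x_{n+1})+a\delta_n^2\le\min_{z\in B}\{f_n(z)+b\|z-x_n\|^2\}+\varepsilon(n)^2,\qquad n\ge n_0,\tag{3.10}$$

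*has $\sum_{n\ge n_0}\delta_n\le K$. In particular, the sequence converges.*

*Proof.* We again use four steps.

**Step 1.** We reduce to the case $\varepsilon=0$. Put $\beta=2+1/(4b)$ and $a'=\min\{a,\beta^{-2}\}$. Define $v_{n_0}=0$ and $v_{n+1}=v_n-\beta\varepsilon(n)$, and let

$$\widetilde f_t(x,v)=f_t(x)+\varepsilon(t)v\quad\text{on}\quad B\times\Big[-\beta\sum_{n\ge0}\varepsilon(n),\,0\Big].$$

If $m_n$ denotes the minimum in (3.10), then for every real $v$,

$$\begin{aligned}\widetilde f_n(x_{n+1},v_{n+1})+a'\big(\delta_n^2+(v_{n+1}-v_n)^2\big)&\le m_n+\varepsilon(n)v_n-\frac{\varepsilon(n)^2}{4b}\\&\le m_n+\varepsilon(n)v+b(v-v_n)^2.\end{aligned}$$

So $(x_n,v_n)$ satisfies (3.10) for $\widetilde f$, with constants $a',b$ and no error. From now on we assume $\varepsilon=0$.

**Step 2.** We regularize $f$. Let $B'$ be an open ball containing $B$, with diameter $\Delta$, and let $\Omega=B'\times(b/2,3b)$. For $(x,\kappa)\in\Omega$ put

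$$E(t,x,\kappa)=\min_{z\in B}\{f_t(z)+\kappa\|z-x\|^2\}.$$

This function is finite and definable. It is Lipschitz in $(x,\kappa)$, with a constant independent of $t$.

By Lemma 2.1 (ii), $E$ is $C^1$ on a definable open set $U_0\subset(0,\infty)\times\Omega$ whose complement in $(0,\infty)\times\Omega$ has empty interior. By Lemma 2.1 (v), there is a finite set $\Sigma\ni0$ such that the fiber of $U_0$ over each $t\notin\Sigma$ is dense in $\Omega$. For such $t$, the function $E$ is continuous at a dense set of points of $\{t\}\times\Omega$. The uniform Lipschitz bound then makes it continuous at all of them.

Let $(t,x,\kappa)\in U_0$ and let $z$ attain the minimum. The function $(x',\kappa')\mapsto f_t(z)+\kappa'\|z-x'\|^2$ touches $E(t,\cdot,\cdot)$ from above at $(x,\kappa)$. Hence

$$\nabla_xE=2\kappa(x-z),\qquad\partial_\kappa E=\|x-z\|^2.\tag{3.11}$$

Define

$$G(t,x,\kappa,y)=E(t,x,\kappa)+y^2\quad\text{on}\quad U=U_0\times(-\sqrt a\,\Delta-1,\ \sqrt a\,\Delta+1).$$

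With $C^2=\max\{36b+\Delta^2/b,\,4\}$, formula (3.11) gives

$$\|\nabla G\|^2=4\kappa^2\partial_\kappa E+(\partial_\kappa E)^2+4y^2\le C^2\big(b\,\partial_\kappa E+y^2\big).\tag{3.12}$$

**Step 3.** We interpolate the values. Let $\mathcal I=[n_1,n_2]$ have integer endpoints $n_2>n_1\ge n_0$ and be disjoint from $\Sigma$. For $n_1\le n<n_2$, choose $(\widetilde x_n,\kappa_n)$ close to $(x_{n+1},2b)$ so that

$$(t,\widetilde x_n,\kappa_n-b(t-n))\in U_0\quad\text{for almost every }t\in(n,n+1).$$

By Lemma 2.1 (v) and Fubini's theorem, almost every nearby choice has this property. For $n<t<n+1$ put

$$w(t)=\Big(\widetilde x_n,\ \kappa_n-b(t-n),\ \delta_n\sqrt{a(n+1-t)}\Big),$$

$$r(t)=E\big(t,\widetilde x_n,\kappa_n-b(t-n)\big)+a(n+1-t)\delta_n^2 .$$

On each such interval, $r$ is definable and extends continuously to the endpoints. So $r$ is piecewise absolutely continuous.

Put $P(t)=C(b\,\partial_\kappa E+a\delta_n^2)^{1/2}$, with $\partial_\kappa E$ evaluated along this path. This is a bounded measurable function. For almost every $t$, the chain rule and (3.12) give

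$$r(t)=G(t,w(t)),\qquad\|\nabla G(t,w(t))\|\le P(t),\qquad r'(t)=\partial_tG(t,w(t))-C^{-2}P(t)^2 .$$

It remains to examine the jumps. Taking $z=x_{n+1}$ in the definition of $E$ and then using (3.10), we have

$$E(n,x_{n+1},2b)+a\delta_n^2\le f_n(x_{n+1})+a\delta_n^2\le E(n,x_n,b).$$

As the chosen points approach $(x_{n+1},2b)$, the left side is the limit of $r(n+)$ and the right side is the limit of $r(n-)$. Thus $J(r)$ can be made arbitrarily small.

**Step 4.** Since $P\ge C\sqrt a\,\delta_n$ almost everywhere on $(n,n+1)$, Proposition 3.1 yields

$$C\sqrt a\sum_{n=n_1}^{n_2-1}\delta_n\le K_0+2C\sqrt{|\mathcal I|\,J(r)},$$

where $K_0$ depends only on $G$, $U$ and $C$. Let $J(r)\to0$.

At most $2|\Sigma|$ intervals $[n,n+1]$ meet $\Sigma$, and each corresponding step has length at most $\Delta$. The remaining indices form at most $|\Sigma|$ blocks of consecutive integers. Therefore

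$$\sum_{n\ge n_0}\delta_n\le|\Sigma|\Big(2\Delta+\frac{K_0}{C\sqrt a}\Big).\qquad\square$$

We record two cases of (3.10).

**Corollary 3.5.** *Let $g$ and $\psi$ be definable on $[0,\infty)\times\mathbb R^d$. Suppose that each $\psi_t$ is proper and lower semicontinuous, and that each $g_t$ is differentiable with $L$-Lipschitz gradient on a closed ball $B$. Let $0<\underline\tau\le\tau_n\le\overline\tau$ with $\overline\tau L<1$. Then every sequence in $B$ with*

$$x_{n+1}\in\operatorname*{argmin}_z\Big\{\psi_n(z)+\langle\nabla g_n(x_n),z-x_n\rangle+\frac1{2\tau_n}\|z-x_n\|^2\Big\}$$

*has finite length.*

*Proof.* Put $f=g+\psi$. For $z\in B$, the minimizing property and the bound

$$|g_n(z)-g_n(x_n)-\langle\nabla g_n(x_n),z-x_n\rangle|\le\tfrac L2\|z-x_n\|^2$$

give

$$f_n(x_{n+1})+\tfrac12(\tau_n^{-1}-L)\delta_n^2\le f_n(z)+\tfrac12(\tau_n^{-1}+L)\|z-x_n\|^2 .$$

Whenever $f_t$ is identically $\infty$ on $B$, replace it by zero. This preserves definability and does not affect the times used by the algorithm. Theorem 3.4 applies. □

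**Corollary 3.6.** *Let $f$ be definable on $[0,\infty)\times\mathbb R^d$, with each $f_t$ differentiable and $\nabla f_t$ $L$-Lipschitz on a closed ball $B$. Let $a,c>0$ and let $\varepsilon$ be as in Theorem 3.4. Then a sequence in $B$ has finite length if, for all large $n$,*

$$f_n(x_{n+1})\le f_n(x_n)-a\delta_n^2+\varepsilon(n)^2,\qquad\|\nabla f_n(x_n)\|\le c\,\delta_n+\varepsilon(n).$$

*Proof.* For $b>L/2$ and $z\in B$,

$$f_n(z)+b\|z-x_n\|^2\ge f_n(x_n)-\frac{\|\nabla f_n(x_n)\|^2}{4b-2L}\ge f_n(x_n)-\frac{c^2\delta_n^2+\varepsilon(n)^2}{2b-L}.$$

For large $b$, this gives (3.10) with $a/2$ and $\sqrt2\,\varepsilon$ in place of $a$ and $\varepsilon$. □

We return to problem (1.1). No convexity of $\phi$ and no smallness condition on $\nabla h$ is imposed.

**Theorem 3.7.** *Let $H=\mathbb R^d$, let $A$ be symmetric, and let $g,h$ be differentiable definable functions with $\nabla h$ locally Lipschitz. Suppose that $T=I-\nabla g$ is $k$-strictly pseudocontractive and that $k<\lambda<1$. Let $\alpha_n=\alpha(n)$, where $\alpha:[0,\infty)\to(0,1)$ is definable, and assume (C1) and (C2). If $\mu>0$, assume also that $\sum_n\alpha_n^2<\infty$.*

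*Then every bounded sequence generated by (1.2) has finite length. Its limit $x^*$ lies in $F(T)$ and satisfies*

$$\langle\nabla\phi(x^*),z-x^*\rangle\ge0,\qquad z\in F(T).\tag{3.13}$$

*If $\phi$ is convex, then $x^*$ solves (1.1).*

*Proof.* Let $B$ be a closed ball containing the sequence. Put $\widetilde g=(1-\lambda)g$ and $\overline A=I+\mu A$, so that $S=I-\nabla\widetilde g$. By Lemma 2.4, $I-(1-k)\nabla g$ is nonexpansive. Hence $\nabla\widetilde g$ has Lipschitz constant at most $2(1-\lambda)/(1-k)<2$.

Define $f_t=(1-\alpha(t))\widetilde g+\alpha(t)\phi$. The gradients $\nabla f_t$ are uniformly Lipschitz on $B$, and for large $n$ the gradients $\nabla f_n$ have a common Lipschitz constant $L<2$ there. Formula (1.2) can be written in the two forms

$$(I-\alpha_n\overline A)\nabla\widetilde g(x_n)=x_n-x_{n+1}-\alpha_n\nabla\phi(x_n),$$

$$x_{n+1}=x_n-\nabla f_n(x_n)+e_n,\qquad e_n=\mu\alpha_nA\nabla\widetilde g(x_n).$$

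The first shows that $\|\nabla\widetilde g(x_n)\|=O(\delta_n+\alpha_n)$. So $\|e_n\|\le C\mu\alpha_n(\delta_n+\alpha_n)$ for some $C$ and all large $n$. With $\vartheta=1-L/2$, the second then gives, for large $n$,

$$f_n(x_{n+1})\le f_n(x_n)-\vartheta\delta_n^2+\|e_n\|\delta_n\le f_n(x_n)-\frac\vartheta2\delta_n^2+\frac{C^2\mu^2}{\vartheta}\alpha_n^4,$$

$$\|\nabla f_n(x_n)\|\le2\delta_n+C\mu\alpha_n^2 .$$

Corollary 3.6 applies with $\varepsilon(t)$ a constant multiple of $\mu\alpha(t)^2$. Thus the sequence has finite length and a limit $x^*$.

Write $x_{n+1}=Sx_n+\alpha_nd_n$, where $d_n=u+\nabla h(x_n)-\overline ASx_n$. By (C1), $x^*=Sx^*$. Therefore $x^*\in F(T)$ and $d_n\to-\nabla\phi(x^*)$. For $z\in F(T)$, nonexpansiveness of $S$ gives

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\alpha_n\langle d_n,x_{n+1}-z\rangle .$$

The last inner product tends to $\langle\nabla\phi(x^*),z-x^*\rangle$. If this number were negative, summation would contradict (C2). This proves (3.13), which is sufficient for optimality when $\phi$ is convex. □

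The control sequence cannot be merely monotone and slowly varying.

**Example 3.8.** *There are semialgebraic data on $\mathbb R^3$ satisfying the assumptions of Theorem 3.7 on $T$, $h$ and $\lambda$, with $\mu=0$, and a nonincreasing sequence satisfying (C1)–(C3) and $|\alpha_{n+1}-\alpha_n|=O(\alpha_{n+1}^3)$, for which (1.2) generates a bounded sequence whose cluster points fill a circle.*

Write points as $(x,y)\in\mathbb C\times\mathbb R$, with $x=\varrho e^{i\theta}$. Let $Q=\{(x,0):|x|\le1\}$ and let $P_Q$ be the metric projection. Take

$$T=2P_Q-I=I-\nabla\operatorname{dist}(\cdot,Q)^2,\qquad k=0,\quad\lambda=\tfrac12,\quad u=0,$$

so that $S=P_Q$. With $\varphi=\theta-\arctan y$, define

$$W(\theta,y)=-\frac{y^{16}\sin\varphi}{1+y^4-\cos\varphi}\quad(y\ne0),\qquad W(\theta,0)=0,$$

$$h(x,y)=|x|^2+y+\zeta(4|x|^2)\,W(\theta,y).$$

The functions $\sin\varphi$ and $\cos\varphi$ are smooth and semialgebraic in $(x,y)$ for $x\neq0$. The denominator is at least $y^4$, so $W$ and its derivatives of order at most two are $O(y^4)$ as $y\to0$. Hence $h$ is semialgebraic and $C^2$. Moreover, for $y\ne0$,

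$$\partial_\theta W=y^{16}\,\frac{1-(1+y^4)\cos\varphi}{(1+y^4-\cos\varphi)^2},\qquad|\partial_\theta W|\le y^{12}.$$

For small $y>0$, this derivative is positive whenever $\operatorname{dist}(\varphi,2\pi\mathbb Z)\ge2y^2$.

For $\varrho_n\ge1$, the algorithm is

$$x_{n+1}=e^{i\theta_n}\big(1-\alpha_n+2\alpha_n\varrho_n+i\alpha_n\varrho_n^{-1}\partial_\theta W\big),\qquad y_{n+1}=\alpha_n(1+\partial_yW),$$

with the derivatives taken at $(\theta_n,y_n)$. If $\varrho_0=1$ and if $y_0>0$ and all $\alpha_n$ are sufficiently small, induction gives

$$1\le\varrho_{n+1}\le1+4\alpha_n,\qquad0.9\alpha_n\le y_{n+1}\le1.1\alpha_n,\qquad|\theta_{n+1}-\theta_n|\le\alpha_ny_n^{12}.$$

Also, $\theta_{n+1}-\theta_n$ has the sign of $\partial_\theta W$.

We construct $\{\alpha_n\}$ in stages, with $\beta=10^{-j}$ for $j\ge j_0$ and $j_0$ large. A stage begins with $y\in[0.9\beta,1.1\beta]$ and $\theta\in[2\beta,6\beta]$ modulo $2\pi$. The initial point is chosen so that this holds for $j_0$.

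First keep $\alpha_n=\beta$. While $2\beta\le\theta_n\le2\pi+\beta/2$, the angle $\varphi$ stays at distance at least $0.3\beta$ from $2\pi\mathbb Z$. By compactness, the increments of $\theta_n$ then have a positive lower bound. So $\theta_n$ passes $2\pi+\beta/2$ after finitely many steps, overshooting by at most $\beta^2$.

Next lower $\alpha_n$ from $\beta$ to $\beta/10$ in $\beta^{-2}$ equal steps. During this time $\theta_n$ changes by at most $\beta^{-1}(1.1\beta)^{12}\le\beta^2$. It ends in $[0.4\beta,0.6\beta]$ modulo $2\pi$, so the next stage can begin.

The resulting sequence $\{\alpha_n\}$ decreases to zero, and $\alpha_n-\alpha_{n+1}\le1000\,\alpha_{n+1}^3$. The iterates make infinitely many turns with angular steps of size at most $\alpha_n$, which proves (C2). Since $\varrho_n\to1$ and $y_n\to0$, every point $(e^{i\theta},0)$ is a cluster point.

**Remark 3.9.** (1) The sequence in Example 3.8 is asymptotically regular, and its controls satisfy Lions' condition $|\alpha_{n+1}-\alpha_n|/\alpha_{n+1}^2\to0$ from [16]. Thus the convergence criteria of the strongly convex theory do not carry over. In contrast, for $\mu=0$, Theorem 3.7 covers the controls $(n+2)^{-s}$ with $0<s\le1$ and $1/\log(n+3)$ for all semialgebraic data satisfying its hypotheses.

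(2) Boundedness in Theorem 3.7 is automatic if $F(T)\ne\emptyset$, $A$ is positive semidefinite, and $\|\nabla h(x)\|\le\sigma\|x\|+C$ for some $\sigma<1$. Indeed, for $z\in F(T)$ there is $C'$ such that, for large $n$,

$$\|x_{n+1}-z\|\le(1-(1-\sigma)\alpha_n)\|x_n-z\|+C'\alpha_n.$$

(3) In Corollary 3.6 both levels of the problem may be nonconvex. Suppose that $g$, $\phi$ and $\alpha$ are definable, $\alpha(t)\to0$, $\nabla g$ is $L$-Lipschitz, $\nabla\phi$ is locally Lipschitz, and $0<\tau<2/L$. Then every bounded sequence

$$x_{n+1}=x_n-\tau\big(\nabla g(x_n)+\alpha(n)\nabla\phi(x_n)\big)$$

converges to a single critical point of $g$, however slowly $\alpha$ decays.

(4) All results are finite dimensional and give no rate of convergence. Theorem 3.7 requires $I-T$ to be a gradient. We have not determined whether its square summability assumption is necessary when $\mu>0$.
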